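\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\reg}{\mathbf{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{Tracking with Inexact Gradients in an Unknown Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner follows the minimizers of costs $f_k(x)=g_k(\E x)$ using one inexact gradient per round. The smooth, strongly convex functions $g_k$ change adversarially, and the matrix $\E$ is unknown and may be rank deficient. Bedi, Sarma, and Rajawat bounded the dynamic regret by the path length plus the cumulative error, provided that the nonzero singular values of $\E$ are nearly equal. Later single-gradient bounds are quadratic in the drift and the errors, but grow polynomially with the condition number of $\E$. This paper gives a deterministic algorithm whose regret is at most an absolute constant times $\kappa L\sum_k\norm{\E(x_k^\star-x_{k-1}^\star)}^2$ plus $1/\mu$ times the sum of the squared errors, measured in the dual norm, up to an additive learning cost. Here $\mu$, $L$, and $\kappa=L/\mu$ refer to $g_k$ alone. For bounded drift, the learning cost is independent of the horizon, polynomial in $\kappa$ and the dimension, and polylogarithmic in the condition number of $\E$. When $\E$ has rank at least $\kappa$, both leading coefficients are optimal up to absolute constants, even among deterministic learners that are given $\E$. An additive cost is shown to be unavoidable.
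\end{abstract}

\begin{IEEEkeywords}
Time-varying optimization, dynamic regret, inexact gradients, preconditioning.
\end{IEEEkeywords}

\section{Introduction}
Estimators and controllers often have to follow a moving parameter that acts through a fixed linear map, such as a sensing matrix or the steady-state response of a plant. The map may be badly conditioned or rank deficient. It may also be unknown to the agent, who only measures a perturbed gradient at its current operating point.

Bedi, Sarma, and Rajawat \cite{bedi} studied this situation as an online learning problem with costs $f_k(x)=g_k(\E x)$. Their main theorem bounds the dynamic regret of inexact online gradient descent (IOGD) by $\mathcal{O}(1+E_K+W_K)$, where $E_K$ is the cumulative error and $W_K$ is the path length. Its step size condition can be met only if the ratio $\chi=\sigma_{\min}(\E)/\sigma_{\max}(\E)$ is close to one. A sharper analysis removes this restriction, but the regret of IOGD does grow polynomially in $1/\chi$.

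This paper shows that the polynomial loss can be avoided without knowing $\E$ and without additional gradients. The main result, Theorem~\ref{thm:main}, is the pathwise bound
\[
\reg_K\le C\Big(\kappa L\sum_{k=2}^K\norm{\E(x_k^\star-x_{k-1}^\star)}^2+\frac1\mu\sum_{k=1}^K\norm{e_k}_\dagger^2+\Gamma L\Delta_K^2\Big).
\]
Here $C$ is an absolute constant, $\kappa=L/\mu$ is the condition number of $g_k$, and $\norm{\cdot}_\dagger$ is the dual norm induced by $\E$. The quantity $\Delta_K$ is the larger of the initial distance and the longest single move of the target, and $\Gamma$ is polynomial in $\kappa$, the dimension, and $\log(1/\chi)$. The two sums that grow with time therefore have the coefficients available to a learner who knows $\E$. The price is a matrix-valued method and a large additive constant.

Sec.~\ref{sec:prob} states the problem and Sec.~\ref{sec:alg} the algorithm. Sec.~\ref{sec:core} analyzes it for a positive definite metric, and Sec.~\ref{sec:main} proves the main theorem. Lower bounds appear in Sec.~\ref{sec:lower} and two consequences in Sec.~\ref{sec:impl}.

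\subsection{Related work}
Dynamic regret goes back to \cite{zink}. For smooth, strongly convex costs, a path length bound was proved in \cite{mokh}. Squared path length bounds were obtained with several gradients per round in \cite{zhang17,zhao21}, and with one gradient, under further conditions, in \cite{zhao18,chang}. The closest analysis with inexact gradients is \cite{syed}, which derives tracking recursions for absolute and relative errors and converts them to regret bounds. In these works, either the bound or the number of gradients per round is polynomial in the Euclidean condition number of $f_k$. This is also true of the accelerated tracker of \cite{madden}, which queries past costs again. On bounded domains, strong convexity can be dispensed with \cite{yang,baby}, but the resulting bounds depend on the domain and are not quadratic in the drift.

For a fixed objective, preconditioners have been learned by online optimization in \cite{jiang,gao}, and with stochastic gradients in \cite{sosgm,hu}. We use the same idea of treating the preconditioner as the decision of an online learner. In our setting, however, no cost can be evaluated twice, and a difference of gradients mixes curvature with drift, errors, and changes of $g_k$. Full-matrix methods \cite{duchi,mk,cut,lu} adapt to the geometry of adversarial losses, with static or interval regret guarantees of square-root type. We know of no earlier squared path length bound, from one gradient per round, whose coefficient is free of the conditioning of an unknown $\E$.

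Several other ingredients have precedents. Adapting a gain to the correlation of successive directions is the principle of Kesten's rule \cite{kesten} and of cumulative step size adaptation \cite{hansen}. Recomputing a metric when a determinant doubles is borrowed from \cite{abbasi}. Cubic storage functions for saturated systems are used in \cite{liu}.

\begin{table}[h]
\centering
\caption{Regret for $\mathsf{P_1}$, without additive constants (notation in Sec.~\ref{sec:prob})}\label{tab}
\begin{tabular}{lcccl}
\hline
Reference & Matrix $\E$ & Inexact & Gradients per round & Order of the bound\\
\hline
\cite{bedi} & $\chi$ near one & Yes & 1 & $E_K+W_K$\\
\cite{zhang17,zhao21} & Full column rank & No & $\mathcal{O}(\kappa_f)$ & $L_f\bar S_K$\\
\cite{zhao18,chang} & Full column rank & No & 1 & $\mathrm{poly}(\kappa_f)L_f\bar S_K$\\
Recursion of \cite{syed} & Full column rank & Yes & 1 & $\mathrm{poly}(\kappa_f)(L_f\bar S_K+\sum_k\varepsilon_k^2/\mu_f)$\\
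IOGD, see \eqref{iogd} & Any & Yes & 1 & $\kappa_fL_f\bar S_K+\sum_k\varepsilon_k^2/\mu_f$\\
Theorem \ref{thm:main} & Any & Yes & 1 & $\kappa LS_K+N_K/\mu$\\
\hline
\end{tabular}
\end{table}

\textbf{Notations:} The Euclidean and spectral norms are written $\norm{\cdot}$, the Frobenius norm is $\norm{\cdot}_F$, and $\norm{v}_H^2=v^THv$. For symmetric $X$, the matrix $[X]_+$ is obtained by replacing the negative eigenvalues by zero. The pseudoinverse of $\E$ is $\E^+$, and $\sigma_{\min}(\E)$ is its least nonzero singular value. The orthogonal projector onto the row space of $\E$ is $\Pi$, and $\Pi^\perp=I-\Pi$. The symbol $\lesssim$ hides an absolute constant.

\section{Problem Formulation}\label{sec:prob}
\subsection{System model}
Let $\cX\subseteq\Rn^n$ be closed and convex, and possibly unbounded. In round $k$ the learner plays $x_k\in\cX$ and observes only $\nabla f_k(x_k)+e_k$. For minimizers $x_k^\star$ of $f_k$ over $\cX$, the dynamic regret and its linearization are
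\[
\reg_K:=\sum_{k=1}^K\big(f_k(x_k)-f_k(x_k^\star)\big)\ \le\ \Lambda_K:=\sum_{k=1}^K\ip{\nabla f_k(x_k),x_k-x_k^\star}.
\]
The costs belong to the following class from \cite{bedi}.

\noindent\textbf{$\mathsf{P_1}$.} \emph{For a fixed matrix $\E\neq0$, $f_k(x)=g_k(\E x)$. As a function on the range of $\E$, each $g_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.}

The learner knows $\mu$, $L$, and bounds $0<\underline\sigma\le\sigma_{\min}(\E)$ and $\bar\sigma\ge\sigma_{\max}(\E)$. These bounds may be very loose. It does not know $\E$, the horizon, or the sizes of the drift and the errors. Let $L_f$ be a common Lipschitz constant of the $\nabla f_k$ on $\Rn^n$, and put
\[
\kappa=L/\mu,\qquad \chi=\underline\sigma/\bar\sigma,\qquad \mu_f=\mu\underline\sigma^2,\qquad \kappa_f=L_f/\mu_f .
\]
Smoothness of $f_k$ and of $g_k$ are equivalent, since one may take $L_f=L\bar\sigma^2$ or $L=L_f/\underline\sigma^2$. In comparisons with earlier work, $\underline\sigma$ and $\bar\sigma$ are taken to be exact. Then $\kappa_f\ge\chi^{-2}$, even if $\kappa=1$.

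\subsection{Parameter variations and error bounds}
For any sequence of minimizers, write $W_K=\sum_{k=2}^K\norm{x_k^\star-x_{k-1}^\star}$ and $\bar S_K=\sum_{k=2}^K\norm{x_k^\star-x_{k-1}^\star}^2$. Our bounds measure motion through $\E$ instead:
\[
S_K:=\sum_{k=2}^K\norm{\E(x_k^\star-x_{k-1}^\star)}^2,\qquad
\Delta_K:=\max\Big\{\norm{\E(x_1-x_1^\star)},\ \max_{2\le k\le K}\norm{\E(x_k^\star-x_{k-1}^\star)}\Big\}.
\]
The errors are measured by
\[
N_K:=\sum_{k=1}^K\norm{e_k}_\dagger^2,\qquad
\norm{e}_\dagger^2:=\norm{(\E^T)^+e}^2+\frac{\norm{\Pi^\perp e}^2}{\underline\sigma^2}\le\frac{\norm{e}^2}{\underline\sigma^2}.
\]
The main theorem allows arbitrary errors. For comparison with \cite{bedi}, we also consider its model, in which the costs are deterministic and the errors are random.

\noindent\textbf{A1. Error bound:} \emph{$\mathbb{E}[\norm{e_k}^2\mid e_1,\dots,e_{k-1}]\le\varepsilon_k^2+\nu^2\norm{\nabla f_k(x_k)}^2$, where $\varepsilon_k\le\varepsilon$.} We write $E_K=\sum_{k\le K}\varepsilon_k$.

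\subsection{Related work and problem statement}\label{sec:base}
In the proof of \cite[Theorem 1]{bedi}, the curvature parameter is the quadratic growth constant $\mu_f$. The condition given there for an admissible step size to exist is
\[
\mu_f-2\nu L_f>2(1+\nu)\sqrt{\mu_fL_f(1-\chi^2)}.
\]
It forces $\nu<1/(2\kappa_f)$ and $\chi^2>3/4$. A standard argument, recalled in Appendix~\ref{app:pre}, does better. Under (\textbf{A1}) with $\nu^2\kappa_f\le1/4$, and (\textbf{A2}) below, IOGD with step size $1/(8L_f)$ satisfies
\begin{equation}\label{iogd}
\mathbb{E}[\reg_K]\lesssim L_f\norm{\Pi(x_1-x_1^\star)}^2+\kappa_fL_f\sum_{k=2}^K\norm{\Pi(x_k^\star-x_{k-1}^\star)}^2+\frac1{\mu_f}\sum_{k=1}^K\varepsilon_k^2 .
\end{equation}

The factor $\kappa_f$ in \eqref{iogd} is real, as the translating quadratic of \cite{madden} shows. Take $\E=\operatorname{diag}(1,\chi)$ with $\chi<1$, $f_k(x)=\frac12\norm{\E(x-x_k^\star)}^2$, $x_k^\star=(0,k)$, $x_1=(1,1)$, and $e_k=0$. A step size $\alpha>2$ makes the first coordinate diverge geometrically. For $0<\alpha\le2$, the lag in the second coordinate tends to $1/(\alpha\chi^2)$. Hence $\liminf_K\reg_K/S_K\ge1/(8\chi^4)$ for every step size, although $L=\kappa=1$. Our aim is to replace this ratio by $\mathcal{O}(\kappa L)$ on all of $\mathsf{P_1}$.

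\section{Proposed Algorithm and Assumptions}\label{sec:alg}
Let $H$ be the unknown metric, which is proportional to $\E^T\E$ in the full rank case. Let $c_k$ be a moving average of the past actions and $m_k$ a discounted sum of the past gradients. The analysis compares the learner with the points $c_k-\frac18H^{-1}m_k$. These are affine in $H^{-1}$, so the preconditioner can be learned from linear losses.

Learning it at a cost polylogarithmic in $1/\chi$ needs two safeguards. First, all lengths are measured relative to the observed second moments $Z$ of the gradients and $U$ of the steps. Second, the actions are confined to a small ellipsoid around a much slower average $a_k$, called the anchor.

Algorithm~\ref{alg} implements this scheme for $\rho I\preceq H\preceq I$. With a small absolute constant $\theta\in(0,1)$, fixed in the proof of Theorem~\ref{thm:core}, its parameters are
\begin{equation}\label{par}
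\beta=\frac1{64\kappa},\qquad J=1+\Big\lceil2n\log_2\frac{8n\kappa^2}{\theta\rho^4}\Big\rceil,\qquad\eta=\frac{\theta}{\kappa J}.
\end{equation}
Time is divided into phases. At the start of each phase $j\ge1$, the algorithm computes and freezes
\begin{equation}\label{freeze}
\begin{gathered}
\lambda=\frac{\rho^2}{2n}\tr(Z+U),\qquad \bar Z=Z+\lambda I,\qquad\bar U=U+\lambda I,\qquad\pi=\norm{\bar Z^{1/2}\bar U^{1/2}},\\
\Psi(\Theta)=\frac{\pi}{2\eta^2}\big\|[\bar Z^{-1/2}\Theta\bar Z^{-1/2}]_+\big\|_F^2\qquad(\Theta=\Theta^T).
\end{gathered}
\end{equation}
The preconditioner is $\nabla\Psi(\Theta)$. The constraint enters through $\psi_k(v)=\sup_{x\in\cX}\ip{v,x-c_k}$.

\begin{algorithm}[h]
\caption{Tracking in an unknown metric, with inputs $x_1\in\cX$, $\kappa\ge1$, $\rho\in(0,1]$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Phase 0:} play $x_1$ up to and including the first round whose feedback $\tilde h_k$ is nonzero. During these rounds, $c_k=a_k=x_1$ and $\bar m_k=m_k=q_k=0$.
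\STATE After that round, set $Z=\tilde h_k\tilde h_k^T$, $U=0$, $c_{k+1}=a_{k+1}=x_1$, and $\bar m_{k+1}=0$.
\FOR{phases $j=1,2,\dots$}
\STATE Compute \eqref{freeze}. Set $\Theta=0$ and the load $\ell=0$.
\REPEAT
\STATE \label{l:m} In the next round $k$, choose $m_k\in\arg\min_m\Psi\big(\Theta+\frac12mm^T-\frac12\bar m_k\bar m_k^T\big)+\psi_k(m-\bar m_k)$.
\STATE \label{l:hat} Add $\frac12(m_km_k^T-\bar m_k\bar m_k^T)$ to $\Theta$, then set $\hat x_k=c_k-\nabla\Psi(\Theta)m_k$.
\STATE \textbf{Play} $x_k=a_k+t_k(\hat x_k-a_k)$, with the largest $t_k\in[0,1]$ such that $\norm{x_k-a_k}_{\bar U^{-1}}^2\le\eta^4$.
\STATE \textbf{Observe} $\tilde h_k$. Add $Z_k':=\tilde h_k\tilde h_k^T+m_km_k^T$ to $Z$.
\STATE Add $U_k':=(x_k-c_k)(x_k-c_k)^T+1_{\{t_k<1\}}(x_k-a_k)(x_k-a_k)^T$ to $U$.
\STATE Add $\tr(\bar Z^{-1}Z_k')+\tr(\bar U^{-1}U_k')$ to $\ell$.
\STATE \textbf{Accept} the round if $\ell\le1$, $\norm{\tilde h_k}_{\bar Z^{-1}}^2\le\eta^3$, and $\ip{\tilde h_k,\hat x_k-x_k}\ge0$. Set $q_k=\tilde h_k$ if it is accepted, and $q_k=0$ otherwise.
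\STATE \label{l:q} Add $\frac12(q_km_k^T+m_kq_k^T)$ to $\Theta$.
\STATE Set $\bar m_{k+1}=(1-\beta)(m_k+q_k)$, \ $c_{k+1}=(1-\beta)c_k+\beta x_k$, \ $a_{k+1}=(1-\eta^5)a_k+\eta^5x_k$.
\UNTIL{$\ell>1$}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Appendix~\ref{app:pre} shows that line~\ref{l:m} is a solvable convex program and that $x_k\in\cX$. If $\cX=\Rn^n$, the solution is $m_k=\bar m_k$, and a round needs only a constant number of $n\times n$ matrix products and eigendecompositions.

When $\E$ has a kernel, errors can push the iterates along directions without curvature. The \emph{complete algorithm} therefore adds a weak pull toward a point $p_k$ whose speed is limited. For a second absolute constant $\vartheta\in(0,1)$, it runs Algorithm~\ref{alg} with $\rho=\vartheta\chi^2$ and the feedback
\begin{equation}\label{wrap}
\tilde h_k=\frac{\nabla f_k(x_k)+e_k}{L\bar\sigma^2}+\tau d_k,\qquad d_k=x_k-p_k,\qquad p_{k+1}=p_k+b_kd_k,\qquad p_1=x_1 .
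\end{equation}
Here $b_k=\min\{b,v_k/\norm{d_k}\}$, with $b_k=b$ if $d_k=0$, and
\begin{equation}\label{wrappar}
v_k^2=\omega^2\sum_{i\le k}\norm{d_i}^2,\qquad\tau=\frac\rho\kappa,\qquad b=\frac{\sqrt\vartheta}{\kappa},\qquad\omega^2=\frac{\vartheta\eta^{15}}{\kappa}.
\end{equation}

Two further assumptions are taken from \cite{bedi}.

\noindent\textbf{A2. Vanishing gradient:} \emph{$\nabla f_k(x_k^\star)=0$, and $\cX+\ker\E=\cX$.}

\noindent\textbf{A3. Bounded variation:} \emph{$\norm{x_{k+1}^\star-x_k^\star}\le\sigma$ for all $k$.}

The second part of (\textbf{A2}) is automatic if $\cX=\Rn^n$ or if $\E$ has full column rank. It is implicit in \cite{bedi}, where the whole affine set $x_k^\star+\ker\E$ is treated as a subset of $\cX$. Assumption (\textbf{A3}) is needed only in Corollary~\ref{cor}.

Under (\textbf{A2}), co-coercivity and strong monotonicity give, for all $x$,
\begin{equation}\label{sector0}
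\ip{\nabla f_k(x),x-x_k^\star}\ge\max\Big\{\frac{\norm{(\E^T)^+\nabla f_k(x)}^2}{L},\ \mu\norm{\E(x-x_k^\star)}^2,\ \frac{\norm{\nabla f_k(x)}^2}{L_f}\Big\}.
\end{equation}

\section{Regret Bound for a Positive Definite Metric}\label{sec:core}
Fix $K$ and a run of Algorithm~\ref{alg} for $K$ rounds. Let $H$ be any symmetric matrix with $\rho I\preceq H\preceq I$, and write $\norm{\cdot}_*=\norm{\cdot}_{H^{-1}}$. Suppose that $\tilde h_k=h_k+e_k'$, and that there are points $u_k\in\cX$ such that, with $z_k=x_k-u_k$,
\begin{equation}\label{sector}
r_k:=\ip{h_k,z_k}\ge\max\big\{\norm{h_k}_*^2,\ \norm{z_k}_H^2/\kappa\big\}.
\end{equation}
These vectors may depend on the run in any way. Put $\delta_k=u_{k+1}-u_k$ for $k<K$ and $\delta_K=0$, and define
\begin{gather*}
R=\sum_kr_k,\qquad S=\sum_k\norm{\delta_k}_H^2,\qquad N=\sum_k\norm{e_k'}_*^2,\qquad\Delta=\max\{\norm{z_1}_H,\max_k\norm{\delta_k}_H\},\\
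T=R+\kappa S+\kappa N+\eta^{-15}\Delta^2 .
\end{gather*}
By \eqref{sector},
\begin{equation}\label{basic}
\sum_k\norm{z_k}_H^2\le\kappa R,\qquad G:=\sum_k\norm{\tilde h_k}_*^2\le2R+2N\le2T .
\end{equation}

The analysis follows the \emph{energy} $\tr(H^{-1}Z)+\tr(HU)$, which the learner cannot observe. Let $M_j$ be its value at the start of phase $j$, so that $M_0=0$. After round $K$ it equals
\begin{equation}\label{energy}
M=G+\sum_k\norm{m_k}_*^2+\sum_k\norm{x_k-c_k}_H^2+\sum_{k:\,t_k<1}\norm{x_k-a_k}_H^2 .
\end{equation}
Let $F$ be the phase containing round $K$, truncated at that round. Phases $j\le F-J$ are \emph{old}, and the others, at most $J$ in number, are \emph{recent}. A round is \emph{closing} if the algorithm ends a phase with it, and \emph{clipped} if $t_k<1$. It is \emph{large} if it is closing or if $\norm{\tilde h_k}^2_{\bar Z^{-1}}>\eta^3$.

The non-closing rounds of a phase have total load at most one, and a clipped round adds at least $\eta^4$ to the load. Hence the recent phases contain
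\begin{equation}\label{count}
\text{at most }2J\eta^{-3}\text{ large rounds and at most }2J\eta^{-4}\text{ clipped rounds.}
\end{equation}

The proof has four steps: (a) bounding the cost of learning in one phase; (b) showing that old phases are negligible; (c) bounding the regret of the accepted rounds; and (d) bounding the energy by $T$. The corresponding lemmas are proved in Appendix~\ref{app:core}. In this section and in that appendix, the constants hidden by $\lesssim$ do not depend on $\theta$.

\begin{lem}\label{lem:phase}
Let $\Theta_j$ be the last value of $\Theta$ in phase $j\ge1$. Then
\[
\sum_{k\in\text{phase }j}\big[\ip{q_k,x_k-c_k}+\psi_k(m_k-\bar m_k)\big]\le\tfrac12\eta M_j,\qquad\tr(H^{-1}\Theta_j)\le4\eta M_j .
\]
Moreover, $\norm{x_k-a_k}_H^2\le2\eta^4M$ in every round.
\end{lem}

\begin{lem}\label{lem:old}
The rounds of the old phases contribute at most $\theta M/\kappa^2$ to \eqref{energy}, and $\sum_{j\le F}M_j\le JM$.
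\end{lem}

\begin{lem}\label{lem:acc}
It holds that $\sum_k\ip{q_k,z_k}\le\frac14R+512\kappa S+\frac18N+4\Delta^2+\theta M/\kappa$.
\end{lem}

\begin{lem}\label{lem:energy}
Let $A=\max_{k\le K}\norm{a_k-u_k}_H$. Then $J\eta^{-4}A^2\le8\theta T$. If $\theta\le2^{-12}$, then $M\lesssim\kappa T$.
\end{lem}

The trace bound in Lemma~\ref{lem:phase} comes from the matrix inequality $\Theta_j\preceq2\eta\bar Z$. The algorithm enforces this inequality without reference to $H$, so one run serves all metrics at once.

\begin{thm}\label{thm:core}
For a sufficiently small absolute constant $\theta$, condition \eqref{sector} implies
\[
R\le1025\,\kappa S+5\kappa N+9\eta^{-15}\Delta^2 .
\]
\end{thm}

\begin{IEEEproof}
We have
\begin{equation}\label{split}
R=\sum_k\ip{q_k,z_k}-\sum_k\ip{e_k',z_k}+\sum_{k:\,q_k\ne\tilde h_k}\ip{\tilde h_k,z_k}.
\end{equation}
By \eqref{basic}, the middle term is at most $\sqrt{\kappa RN}\le R/8+2\kappa N$. Divide the rounds of the last sum into three groups, and apply the Cauchy--Schwarz inequality and Lemma~\ref{lem:energy} to each.

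\emph{Rounds in old phases.} By Lemma~\ref{lem:old} and \eqref{basic}, they contribute at most $\sqrt{\theta M/\kappa^2}\sqrt{\kappa R}\lesssim\sqrt\theta\,T$.

\emph{Large rounds in recent phases.} Lemma~\ref{lem:phase} gives $\norm{z_k}_H\le A+\sqrt{2\eta^4M}$. By \eqref{count} and $J\eta=\theta/\kappa$, these rounds contribute at most
\[
\sqrt{2J\eta^{-3}G}\,\big(A+\sqrt{2\eta^4M}\big)=\sqrt G\,\big(\sqrt{2J\eta^{-3}}A+2\sqrt{\theta M/\kappa}\big)\lesssim\sqrt\theta\,T .
\]

\emph{The remaining rounds.} Here $\ip{\tilde h_k,\hat x_k-x_k}<0$. The round is therefore clipped, and $x_k-a_k$ is a nonnegative multiple of $\hat x_k-x_k$. It follows that $\ip{\tilde h_k,z_k}\le\ip{\tilde h_k,a_k-u_k}\le\norm{\tilde h_k}_*A$. By \eqref{count}, these rounds contribute at most $\sqrt{2J\eta^{-4}G}\,A\lesssim\sqrt\theta\,T$.

Substituting these bounds and Lemma~\ref{lem:acc} into \eqref{split} gives, for an absolute constant $C'$,
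\[
R\le\tfrac38R+512\kappa S+\tfrac{17}8\kappa N+4\Delta^2+C'\sqrt\theta\,T .
\]
Fix $\theta\le2^{-12}$ with $C'\sqrt\theta\le1/8$, insert the definition of $T$, and rearrange.
\end{IEEEproof}

\section{Regret Bounds for $\mathsf{P_1}$}\label{sec:main}
We now analyze the complete algorithm. Replace $\E$ by $\E/\bar\sigma$, $g_k(\cdot)$ by $g_k(\bar\sigma\,\cdot)/(L\bar\sigma^2)$, and $e_k$ by $e_k/(L\bar\sigma^2)$. This leaves the iterates unchanged and divides both sides of \eqref{main} below by $L\bar\sigma^2$. In proving \eqref{main}, we may thus assume
\begin{equation}\label{normal}
L=\bar\sigma=1,\qquad\mu=1/\kappa,\qquad\underline\sigma=\chi .
\end{equation}
Theorem~\ref{thm:core} will be applied to the minimizers $u_k=\Pi x_k^\star+\Pi^\perp p_k$, which lie in $\cX$ by (\textbf{A2}). Their motion along the kernel is controlled by the next lemma, proved in Appendix~\ref{app:filter}.

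\begin{lem}\label{lem:filter}
Under \eqref{normal}, with $z_k=x_k-u_k$ and $C_1=4\cdot10^4$,
\[
Q:=\sum_{k=1}^K\norm{d_k}^2\le C_1\Big(\sum_{k=1}^K\norm{z_k}^2+\frac{S_K}{\chi^2b^2}+\frac{\Delta_K^2}{\chi^2\omega^2}\Big).
\]
\end{lem}

\begin{thm}[Main result]\label{thm:main}
There are absolute constants $\theta$, $\vartheta$, and $C$ with the following property. For $\mathsf{P_1}$ under (\textbf{A2}), the complete algorithm satisfies
\begin{equation}\label{main}
\reg_K\le\Lambda_K\le C\Big(\kappa LS_K+\frac{N_K}{\mu}+\Gamma L\Delta_K^2\Big),\qquad\Gamma:=\Big(\kappa n\log_2\frac{2\kappa n}{\chi}\Big)^{15}.
\end{equation}
The bound holds for every $K$, every choice of minimizers, and every sequence of costs and errors, including adaptively chosen ones.
\end{thm}

\begin{IEEEproof}
Assume \eqref{normal}, and set
\[
H=\E^T\E+\rho\Pi^\perp,\qquad h_k=\nabla f_k(x_k)+\tau\Pi^\perp d_k,\qquad e_k'=e_k+\tau\Pi d_k .
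\]
Then $\rho I\preceq H\preceq I$, $\tilde h_k=h_k+e_k'$, and $z_k=\Pi(x_k-x_k^\star)+\Pi^\perp d_k$. Each of the three quantities in \eqref{sector} splits into a row space part and a kernel part. The row space parts satisfy \eqref{sector} by \eqref{sector0}. The kernel parts of $r_k$, $\norm{h_k}_*^2$, and $\norm{z_k}_H^2/\kappa$ equal $\norm{\Pi^\perp d_k}^2$ times $\tau$, $\tau/\kappa$, and $\tau$, respectively. Thus \eqref{sector} holds and $\Lambda_K\le R$.

By construction, $\norm{p_{k+1}-p_k}^2\le\min\{b^2\norm{d_k}^2,\omega^2Q\}$. Using \eqref{wrappar}, we obtain
\begin{align*}
\kappa S&\le\kappa S_K+\kappa\rho b^2Q=\kappa S_K+\vartheta\tau Q,\\
\kappa N&\le2\kappa N_K/\vartheta+2\kappa\tau^2Q/\chi^2=2\kappa N_K/\vartheta+2\vartheta\tau Q,\\
\eta^{-15}\Delta^2&\le\eta^{-15}(\Delta_K^2+\rho\omega^2Q)=\eta^{-15}\Delta_K^2+\vartheta\tau Q .
\end{align*}
With $C_0=1025$, Theorem~\ref{thm:core} gives
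\[
R\le C_0\big(\kappa S_K+2\kappa N_K/\vartheta+\eta^{-15}\Delta_K^2+4\vartheta\tau Q\big).
\]
Since $H\succeq\kappa\tau I$, \eqref{basic} implies $\tau\sum_k\norm{z_k}^2\le R$. Also $\tau/(\chi b)^2=\kappa$ and $\tau/(\chi\omega)^2=\eta^{-15}$. Lemma~\ref{lem:filter} therefore yields
\[
\tau Q\le C_1\big(R+\kappa S_K+\eta^{-15}\Delta_K^2\big).
\]
Choose $\vartheta=1/(8C_0C_1)$. The last two displays give $R\lesssim\kappa S_K+\kappa N_K+\eta^{-15}\Delta_K^2$. Finally, $\eta^{-15}\lesssim\Gamma$ by \eqref{par}.
\end{IEEEproof}

\begin{cor}\label{cor}
Under (\textbf{A1})--(\textbf{A3}) with $\nu^2\kappa_f\le1/(2C)$,
\begin{equation}\label{exp}
\mathbb{E}[\reg_K]\le2C\Big(\kappa LS_K+\frac1{\mu_f}\sum_{k=1}^K\varepsilon_k^2+\Gamma L\Delta_K^2\Big).
\end{equation}
In particular, $\mathbb{E}[\reg_K]=\mathcal{O}(1+E_K+W_K)$ for every matrix $\E$.
\end{cor}

\begin{IEEEproof}
Since $\Lambda_K$ does not depend on $e_K$, \eqref{main} holds with $N_{K-1}$ in place of $N_K$. Denote the right side of \eqref{exp} by $2Y_K$. By (\textbf{A1}) and \eqref{sector0},
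\[
\mathbb{E}[\Lambda_K]\le Y_K+C\nu^2\kappa_f\mathbb{E}[\Lambda_{K-1}]\le Y_K+\tfrac12\mathbb{E}[\Lambda_{K-1}].
\]
As $Y_K$ is nondecreasing, induction gives $\mathbb{E}[\Lambda_K]\le2Y_K$. For the last claim, use $S_K\le\bar\sigma^2\sigma W_K$, $\sum_k\varepsilon_k^2\le\varepsilon E_K$, and $\Delta_K\le\bar\sigma\max\{\sigma,\norm{x_1-x_1^\star}\}$.
\end{IEEEproof}

\begin{rem}
Corollary~\ref{cor} tolerates relative errors of order $\kappa_f^{-1/2}$, whereas \cite{bedi} needs $\nu<1/(2\kappa_f)$. A value of $\nu$ admitted there but not here can occur only if $\kappa_f<C/2$. In that case no learning is needed. Indeed, $L_f\norm{\Pi v}^2\le\kappa_f\mu\norm{\E v}^2$, so \eqref{iogd} shows that IOGD itself attains \eqref{exp} up to an absolute constant.
\end{rem}

\section{Lower Bounds}\label{sec:lower}
Each of the three terms in \eqref{main} is needed. The next theorem is proved in Appendix~\ref{app:lower}. Part (a) is related to the optimality of gradient descent under one-point conditions \cite{guille}. Part (b) is the usual two-point argument. Part (c) combines a chain function \cite{nesterov} with the resisting oracle of \cite{ny}.

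\begin{thm}\label{thm:lower}
Let $\cX=\Rn^n$ and $L=1$. For every deterministic learner, there are instances of $\mathsf{P_1}$ with the following properties.
\begin{enumerate}
\item[(a)] For any known $\E$ of rank at least $\kappa$: $e_k=0$, $\Delta_K\le1$, $S_K\to\infty$, and $\reg_K\ge\kappa S_K/1200$ for infinitely many $K$.
\item[(b)] For any known $\E$ and any $K$: $S_K=0$, $\Delta_K=1$, $N_K=\mu^2K$, and $\reg_K\ge N_K/(2\mu)$.
\item[(c)] For unknown $\E$, $n\ge2$, $\kappa=1$, and $\chi=n^{-2}$: $S_K=N_K=0$, $\Delta_K=1$, and $\reg_K\ge\frac14\lfloor n/2\rfloor$ for some $K$.
\item[(d)] For unknown $\E$, $n=1$, $\kappa=2$, and $\chi=(3p)^{-p/2}$ with an integer $p\ge2$: $S_K=N_K=0$ and $\reg_K\ge p\Delta_K^2/9>0$ for some $K$.
\end{enumerate}
\end{thm}

By (a) and (b), the coefficients $\kappa L$ and $1/\mu$ are optimal up to absolute constants when $\E$ has rank at least $\kappa$, whatever additive constant is allowed. By (c) and (d), the factor $\Gamma$ must grow at least linearly in $n$, and at least as $\log(1/\chi)/\log\log(1/\chi)$.

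\section{Implications of the Proposed Results}\label{sec:impl}
\subsubsection{Tracking performance}
Suppose that the target never stops, with $\norm{\E(x_{k+1}^\star-x_k^\star)}\le\sigma_0$ and $\norm{e_k}_\dagger\le\varepsilon_0$. Then \eqref{sector0} and \eqref{main} give
\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\norm{\E(x_k-x_k^\star)}^2\le C\Big(\kappa^2\sigma_0^2+\frac{\varepsilon_0^2}{\mu^2}\Big).
\]
Neither $n$ nor $\chi$ appears in this bound.

\subsubsection{Least squares with changing weights}
Let $f_k(x)=\frac12\norm{\E(x-x_k^\star)}_{\Omega_k}^2$ on $\Rn^n$, where the unknown weights $I\preceq\Omega_k\preceq\kappa I$ change arbitrarily. Suppose that a disturbance $\xi_k$ is added to the weighted residual, so that $e_k=\E^T\xi_k$. Then $\norm{e_k}_\dagger\le\norm{\xi_k}$, and
\[
\reg_K\lesssim\kappa^2S_K+\sum_k\norm{\xi_k}^2+\kappa\Gamma\Delta_K^2 .
\]
On the example of Sec.~\ref{sec:base}, the long-run ratio $\reg_K/S_K$ is thus at most an absolute constant, against at least $1/(8\chi^4)$ for IOGD.

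\section{Conclusion and Future Work}
For costs $g_k(\E x)$, one inexact gradient per round suffices to match, up to absolute constants, the drift and error coefficients of perfectly preconditioned gradient descent. The conditioning of $\E$ affects only an additive term, and does so polylogarithmically.

The result is theoretical. The constants and the exponent in $\Gamma$ have not been optimized, and \eqref{iogd} is the better bound on short horizons or for well-conditioned $\E$. The gap between $\Gamma$ and Theorem~\ref{thm:lower}(c)--(d) remains open, as do adaptation to an unknown $\kappa$ and to a slowly varying $\E$.

\appendices
\section{Preliminaries}\label{app:pre}
\emph{The potential.} The function $X\mapsto\frac12\norm{[X]_+}_F^2$ is half the squared distance to the negative semidefinite cone. It is convex, and its gradient $[X]_+$ is $1$-Lipschitz. Hence $\Psi$ is convex, $\nabla\Psi\succeq0$, and
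\begin{equation}\label{smooth}
\Psi\big(\Theta+\tfrac12(qm^T+mq^T)\big)\le\Psi(\Theta)+q^T\nabla\Psi(\Theta)m+\frac{\pi}{2\eta^2}\norm{q}_{\bar Z^{-1}}^2\norm{m}_{\bar Z^{-1}}^2 .
\end{equation}

\emph{Feasibility.} Suppose that $c_k,a_k\in\cX$. The map $m\mapsto mm^T$ is convex in the semidefinite order, and $\Psi$ is convex and monotone in that order. The first term in line~\ref{l:m} is therefore convex in $m$. It is also differentiable and coercive. The support function $\psi_k$ is closed, convex, and nonnegative, and $\psi_k(0)=0$. A minimizer thus exists.

With $\Theta$ as updated in line~\ref{l:hat}, the optimality condition reads
\[
-\nabla\Psi(\Theta)m_k\in\partial\psi_k(m_k-\bar m_k)\subseteq\cX-c_k .
\]
So $\hat x_k\in\cX$, and $x_k,c_{k+1},a_{k+1}\in\cX$ by convexity.

\begin{IEEEproof}[Proof of \eqref{iogd}]
IOGD obtains $x_{k+1}$ by projecting $x_k-\alpha(\nabla f_k(x_k)+e_k)$ onto $\cX$. By (\textbf{A2}), this projection commutes with $\Pi$. In this proof, put $z_k=\Pi(x_k-x_k^\star)$, $\delta_k=\Pi(x_{k+1}^\star-x_k^\star)$, and $r_k=\ip{\nabla f_k(x_k),z_k}\ge\mu_f\norm{z_k}^2$. Then $2\norm{e_k}\norm{z_k}\le r_k+\norm{e_k}^2/\mu_f$. For $\alpha=1/(8L_f)$, nonexpansiveness and \eqref{sector0} give
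\[
\norm{z_{k+1}+\delta_k}^2\le\norm{z_k}^2-\tfrac34\alpha r_k+\tfrac54\alpha\norm{e_k}^2/\mu_f .
\]
For $k<K$, the left side is at least $\norm{z_{k+1}}^2-\frac14\alpha r_{k+1}-4\norm{\delta_k}^2/(\alpha\mu_f)$. For $k=K$ it is nonnegative, and we may take $e_K=0$. Summation yields
\[
\tfrac12\Lambda_K\le8L_f\norm{z_1}^2+256\kappa_fL_f\sum_{k<K}\norm{\delta_k}^2+\frac5{4\mu_f}\sum_{k<K}\norm{e_k}^2 .
\]
The relative errors contribute at most $\frac5{16}\mathbb{E}[\Lambda_{K-1}]$ to the expected right side. Induction on $K$ completes the proof.
\end{IEEEproof}

\section{Proofs of Lemmas \ref{lem:phase}--\ref{lem:energy}}\label{app:core}
Let $V_j=\operatorname{diag}(Z,U)$ and $\bar V_j=\operatorname{diag}(\bar Z,\bar U)$ at the start of phase $j$, and let $D=\operatorname{diag}(H^{-1},H)$. Then $M_j=\tr(DV_j)$ and $\rho I\preceq D\preceq\rho^{-1}I$. By the choice of $\lambda$,
\begin{equation}\label{equiv}
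\rho\tr V_j\le M_j\le\rho^{-1}\tr V_j,\qquad\tr(H^{-1}\bar Z)+\tr(H\bar U)\le M_j+\rho\tr V_j\le2M_j .
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:phase}]
By \eqref{equiv},
\[
\pi\le\norm{\bar Z^{1/2}H^{-1/2}}\,\norm{H^{1/2}\bar U^{1/2}}\le\sqrt{\tr(H^{-1}\bar Z)\tr(H\bar U)}\le M_j .
\]
Comparison with $m=\bar m_k$ shows that line~\ref{l:hat} lowers $\Psi(\Theta)$ by at least $\psi_k(m_k-\bar m_k)$. For line~\ref{l:q}, use \eqref{smooth} and note that the acceptance rule gives
\[
q_k^T\nabla\Psi(\Theta)m_k=-\ip{q_k,\hat x_k-c_k}\le-\ip{q_k,x_k-c_k}.
\]
The accepted rounds of the phase have total load at most one, and $\norm{q_k}_{\bar Z^{-1}}^2\le\eta^3$. Thus $\sum\norm{q_k}_{\bar Z^{-1}}^2\norm{m_k}_{\bar Z^{-1}}^2\le\eta^3$, where sums in this proof run over the phase. As $\Psi(0)=0$, we obtain
\begin{equation}\label{pot}
\Psi(\Theta_j)+\sum\big[\ip{q_k,x_k-c_k}+\psi_k(m_k-\bar m_k)\big]\le\tfrac12\pi\eta .
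\end{equation}
Since $\Psi\ge0$, the first claim follows.

The definition of $\pi$ and the load bound also give
\[
\sum|\ip{q_k,x_k-c_k}|\le\frac\pi2\sum_{k\text{ accepted}}\big(\norm{q_k}_{\bar Z^{-1}}^2+\norm{x_k-c_k}_{\bar U^{-1}}^2\big)\le\frac\pi2 .
\]
Since $\psi_k\ge0$, \eqref{pot} implies $\Psi(\Theta_j)\le\pi$, and hence $\Theta_j\preceq2\eta\bar Z$. Taking the trace against $H^{-1}$ and using \eqref{equiv} proves the second claim.

Finally, $\norm{x_k-a_k}_H^2\le\tr(H\bar U)\norm{x_k-a_k}_{\bar U^{-1}}^2\le2\eta^4M$. In phase $0$, $x_k=a_k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:old}]
Let $1\le j<F$. Phase $j$ ended with load $\tr(\bar V_j^{-1}(V_{j+1}-V_j))>1$, and $\bar V_{j+1}\succeq\bar V_j+V_{j+1}-V_j$. Since $\det(I+X)\ge1+\tr X$ for $X\succeq0$, we get $\det\bar V_{j+1}\ge2\det\bar V_j$. Moreover, for $1\le j\le F$,
\[
\frac{\rho^2}{2n}\tr V_j\le(\det\bar V_j)^{1/(2n)}\le\frac1n\tr V_j .
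\]
Together with \eqref{equiv}, these bounds give $M_j\le2\rho^{-4}2^{-(F-j)/(2n)}M$. As $1-2^{-1/(2n)}\ge1/(4n)$, the choice of $J$ yields
\[
\sum_{j\le F-J+1}M_j\le8n\rho^{-4}2^{-(J-1)/(2n)}M\le\theta M/\kappa^2 .
\]
If old phases exist, their contribution to $M$ is $M_{F-J+1}$, which proves the first claim. At most $J-1$ terms $M_j$ are missing from the sum, and each is at most $M$. This proves the second.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:acc}]
Put $m_k^+=m_k+q_k$. In round $k$, the matrix $\Theta$ changes by
\[
\tfrac12\big(m_k^+(m_k^+)^T-\bar m_k\bar m_k^T-q_kq_k^T\big),
\]
and this expression vanishes in phase $0$. Take the trace against $H^{-1}$ and sum over all phases. Lemmas~\ref{lem:phase} and~\ref{lem:old}, with $J\eta=\theta/\kappa$, give
\begin{equation}\label{mom}
\sum_k\big(\norm{m_k^+}_*^2-\norm{\bar m_k}_*^2\big)\le G+8\theta M/\kappa .
\end{equation}
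Since $u_k\in\cX$, we have $\psi_k(m_k-\bar m_k)\ge\ip{m_k-\bar m_k,u_k-c_k}$. Writing $z_k=(x_k-c_k)+(c_k-u_k)$ and using the same two lemmas, we get
\begin{equation}\label{lin}
\sum_k\ip{q_k,z_k}\le\frac{\theta M}{2\kappa}+\sum_k\ip{m_k^+-\bar m_k,c_k-u_k}.
\end{equation}

Now introduce the errors of the ideally preconditioned points,
\[
\bar w_k=c_k-\tfrac18H^{-1}\bar m_k-u_k,\qquad w_k^+=c_k-\tfrac18H^{-1}m_k^+-u_k .
\]
Expanding the squares gives
\begin{equation}\label{ident}
\ip{m_k^+-\bar m_k,c_k-u_k}=4\big(\norm{\bar w_k}_H^2-\norm{w_k^+}_H^2\big)+\tfrac1{16}\big(\norm{m_k^+}_*^2-\norm{\bar m_k}_*^2\big).
\end{equation}
We have $\bar w_1=z_1$ and $\bar w_{k+1}=(1-\beta)w_k^++\beta(z_k-\delta_k/\beta)$. Convexity of the squared norm and \eqref{basic} imply
\begin{equation}\label{B}
\sum_k\big(\norm{\bar w_k}_H^2-\norm{w_k^+}_H^2\big)\le\Delta^2+\beta\sum_k\norm{z_k-\delta_k/\beta}_H^2\le B:=\Delta^2+\frac R{32}+128\kappa S .
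\end{equation}
By \eqref{mom}--\eqref{B}, $\sum_k\ip{q_k,z_k}\le4B+G/16+\theta M/\kappa$. It remains to use $G\le2R+2N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{lem:energy}]
The anchor obeys $a_{k+1}-u_{k+1}=(1-\eta^5)(a_k-u_k)+\eta^5z_k-\delta_k$. Unrolling this recursion and applying the Cauchy--Schwarz inequality gives $A\le\Delta+\sqrt{\eta^5\kappa R}+\eta^{-5}\Delta$. Hence
\[
J\eta^{-4}A^2\le8J\eta^{-14}\Delta^2+2J\eta\kappa R\le8\theta T .
\]

We bound the three sums in \eqref{energy} in turn. Since $\bar m_1=0$ and $\bar m_{k+1}=(1-\beta)m_k^+$, the left side of \eqref{mom} is at least $\beta\sum_k\norm{m_k^+}_*^2$. Therefore
\[
\sum_k\norm{m_k}_*^2\le2G+2\sum_k\norm{m_k^+}_*^2\le130\kappa G+1024\theta M .
\]
Next, $c_{k+1}-u_{k+1}=(1-\beta)(c_k-u_k)+\beta(z_k-\delta_k/\beta)$. Convexity and the second inequality of \eqref{B} give $\beta\sum_k\norm{c_k-u_k}_H^2\le B$, so
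\[
\sum_k\norm{x_k-c_k}_H^2\le2\kappa R+128\kappa B\lesssim\kappa T .
\]
For the last sum, use Lemma~\ref{lem:old} in the old phases and \eqref{count} in the recent ones:
\[
\sum_{k:\,t_k<1}\norm{x_k-a_k}_H^2\le\theta M+2\kappa R+4J\eta^{-4}A^2 .
\]
Adding these bounds and using $G\le2T$ gives $(1-1025\theta)M\lesssim\kappa T$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:filter}}\label{app:filter}
Let $\zeta_k=\Pi(p_k-x_k^\star)$ and $s_k=\norm{\zeta_k}$. Let $l_k=\norm{\Pi(x_{k+1}^\star-x_k^\star)}$, with the convention $x_{K+1}^\star=x_K^\star$. Then $\sum_kl_k^2\le S_K/\chi^2$. Fix any $\varsigma>6\Delta_K/\chi$, so that $s_1\le\varsigma/6$ and $l_k\le\varsigma/6$. Since $d_k=z_k-\zeta_k$, the update \eqref{wrap} gives
\begin{equation}\label{srec}
s_{k+1}\le(1-b_k)s_k+b_k\norm{z_k}+l_k,\qquad s_{k+1}\le s_k+v_k+l_k .
\end{equation}
Define
\[
\bar v_k=\max\{v_k,\varsigma\},\qquad\Phi_k(s)=\frac{s^2}b+\frac{s^3}{\bar v_k},\qquad y_k=2\norm{z_k}+\frac{4l_k}b+1_{\{v_k<\varsigma\}}\norm{d_k}.
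\]

\emph{Case $s_k>y_k$.} As $s_k\le\norm{z_k}+\norm{d_k}$, we must have $v_k\ge\varsigma$. Also $\norm{z_k}\le s_k/2$, so $\norm{d_k}\le3s_k/2$ and $b_ks_k/2\ge\min\{bs_k/2,v_k/3\}$. Moreover, $l_k\le t:=\min\{bs_k/4,v_k/6\}$. The first bound in \eqref{srec} thus gives $s_{k+1}\le s_k-t$. Since $\Phi_k$ is convex and increasing on $[0,\infty)$ and vanishes at zero,
\[
\Phi_k(s_k)-\Phi_k(s_{k+1})\ge t\,\Phi_k(s_k)/s_k\ge s_k^2/6 .
\]

\emph{Case $s_k\le y_k$.} By \eqref{srec}, $s_{k+1}-s_k\le\min\{by_k,2\bar v_k\}$, and so $s_{k+1}\le2y_k$. On $[0,2y_k]$ we have $0\le\Phi_k'\le4y_k/b+12y_k^2/\bar v_k$. Hence $\Phi_k(s_{k+1})-\Phi_k(s_k)\le28y_k^2$.

In both cases,
\[
s_k^2\le6\big(\Phi_k(s_k)-\Phi_k(s_{k+1})\big)+169y_k^2 .
\]
The sequence $v_k$ is nondecreasing, so $\Phi_{k+1}\le\Phi_k$. Also $\Phi_1(s_1)\le\varsigma^2/b\le\varsigma^2/\omega^2$. The rounds with $v_k<\varsigma$ form an initial segment, on which $\sum\norm{d_k}^2\le\varsigma^2/\omega^2$ by the definition of $v_k$. Summation gives
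\[
\sum_ks_k^2\le\frac{6\varsigma^2}{\omega^2}+507\Big(4\sum_k\norm{z_k}^2+\frac{16S_K}{\chi^2b^2}+\frac{\varsigma^2}{\omega^2}\Big).
\]
Use $Q\le2\sum_k\norm{z_k}^2+2\sum_ks_k^2$, and let $\varsigma$ decrease to $6\Delta_K/\chi$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Translate so that $x_1=0$. As the learner is deterministic, it suffices to give answers that are consistent with an instance fixed afterwards.

\emph{(a)} Work with $y=\E x$ in orthonormal coordinates of the range of $\E$. Let $p=\lfloor\kappa/300\rfloor$ and $d=2p+1\le\kappa$. Time is divided into blocks of $p+1$ rounds. In each block after the first, move the origin to the previous target. The target in round $i$ of a block is $t_iv$, where $t_i=i/(p+1)$. The first $d$ coordinates of $v$ are signs, to be fixed gradually, and the others are zero.

In round $i\le p$, given the action $y$, fix $v_i$ so that $v_iy_i\le0$, and write $z=y-t_iv$. The gradient $\gamma$ of the outer function is chosen as follows.
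\begin{itemize}
\item If $\norm{y}\le4t_i\sqrt d$, let $\gamma$ have $i$-th coordinate $z_i/2$ and all others zero. Then $\ip{\gamma,z}-\norm{\gamma}^2\ge t_i^2/4\ge\norm{z}^2/(100d)$.
\item Otherwise let $\gamma=y/2$. Then $\ip{\gamma,z}-\norm{\gamma}^2\ge\norm{y}^2/8\ge\norm{z}^2/13$.
\end{itemize}
The answer does not depend on the signs that are still free. Such rounds exist only if $p\ge1$, and then $100d\le\kappa$. So $\norm{\gamma}^2+\mu\norm{z}^2\le(1+\mu)\ip{\gamma,z}$ for every choice of the free signs. Equivalently,
\[
\norm{\gamma-\tfrac{1+\mu}2z}\le\tfrac{1-\mu}2\norm{z}.
\]
Thus $\gamma=\Omega z$, where $\Omega-\frac{1+\mu}2I$ is a symmetric orthogonal matrix scaled by at most $\frac{1-\mu}2$. In particular $\mu I\preceq\Omega\preceq I$, and $\frac12\norm{\cdot-t_iv}_\Omega^2$ is an admissible outer function with gradient $\gamma$ at $y$.

In round $p+1$, fix the remaining $p+1$ signs opposite to those of the action, and take $\Omega=I$. The loss is at least $(p+1)/2\ge\kappa/600$. Each move has length $\sqrt d/(p+1)\le1$, and the squared moves of a block sum to $d/(p+1)\in[1,2]$. The claim holds at the end of every block.

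\emph{(b)} Let $w$ be a unit vector in the range of $\E$. The two instances $f_k(x)=\frac\mu2\norm{\E x\mp w}^2$ with $e_k=\pm\mu\E^Tw$ produce the same feedback, and $\norm{e_k}_\dagger=\mu$. Their losses average at least $\mu/2$ at every point. One of them therefore has regret at least $\mu K/2$.

\emph{(c)} Let $K=\lfloor n/2\rfloor$. In every round, use
\[
f(x)=\frac12\sum_{i=1}^Ki^2(y_i-y_{i-1})^2,\qquad y_0=1,\quad y_i=\ip{v_i,x}.
\]
Here $v_i$ is a unit vector chosen orthogonal to $v_1,\dots,v_{i-1}$ and to $x_1,\dots,x_i$. The gradient at $x_k$ involves only $v_1,\dots,v_k$, so these choices are consistent. The linear map in $f$ has its nonzero singular values in $[1/K,2K]\subseteq[1/n,n]$. The minimum of $f$ is zero, and $\Delta_K^2=2f(0)=1$. At each action $y_K=0$, so the Cauchy--Schwarz inequality gives $f(x_k)\ge(2\sum_ii^{-2})^{-1}\ge1/4$.

\emph{(d)} For $w\in[1,(3p)^p]$, consider the scalar $\E=\sqrt{3/(2w)}$ and the fixed minimizer $w$. These values of $\E$ fill an interval whose endpoints have ratio $\chi$, and $\Delta_K^2=3w/2$. If $|x_k|\le w/3$, the answer $-1$ is the gradient of the quadratic with minimizer $w$ and curvature $1/(w-x_k)\in[\E^2/2,\E^2]$, which is admissible. Every admissible cost has loss at least $\frac14\Delta_K^2(x_k/w-1)^2$.

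Let $x_1,\dots,x_p$ be the actions produced by the constant answer $-1$. If $|x_k|\le(3p)^k/3$ for all $k\le p$, take $w=(3p)^p$. Each of the $p$ rounds then costs at least $\Delta_K^2/9$. Otherwise, let $K\ge2$ be the first round violating this bound, and take $w=(3p)^{K-1}$. The earlier answers are consistent with $w$, and $|x_K|>pw$. Round $K$ alone then costs at least $(p-1)^2\Delta_K^2/4\ge p\Delta_K^2/9$. \hfill$\blacksquare$

\begin{thebibliography}{99}
\footnotesize
\bibitem{bedi} A. S. Bedi, P. Sarma, and K. Rajawat, ``Tracking moving agents via inexact online gradient descent algorithm,'' arXiv:1710.05133, 2017.
\bibitem{zink} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{mokh} A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, ``Online optimization in dynamic environments: Improved regret rates for strongly convex problems,'' in \emph{Proc. IEEE CDC}, 2016.
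\bibitem{zhang17} L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, ``Improved dynamic regret for non-degenerate functions,'' in \emph{Proc. NeurIPS}, 2017.
\bibitem{zhao21} P. Zhao and L. Zhang, ``Improved analysis for dynamic regret of strongly convex and smooth functions,'' in \emph{Proc. L4DC}, 2021.
\bibitem{zhao18} Y. Zhao, E. Zhu, X. Liu, and J. Yin, ``Dynamic online gradient descent with improved query complexity: A theoretical revisit,'' arXiv:1812.10186, 2018.
\bibitem{chang} T.-J. Chang and S. Shahrampour, ``Unconstrained online optimization: Dynamic regret analysis of strongly convex and smooth problems,'' arXiv:2006.03912, 2020.
\bibitem{syed} U. Syed, E. Dall'Anese, and B. Hu, ``Bounds for the tracking error and dynamic regret of inexact online optimization methods: A general analysis via sequential semidefinite programs,'' arXiv:2303.00937, 2023.
\bibitem{madden} L. Madden, S. Becker, and E. Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400, 2020.
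\bibitem{yang} T. Yang, L. Zhang, R. Jin, and J. Yi, ``Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient,'' in \emph{Proc. ICML}, 2016.
\bibitem{baby} D. Baby and Y.-X. Wang, ``Optimal dynamic regret in exp-concave online learning,'' in \emph{Proc. COLT}, 2021.
\bibitem{jiang} R. Jiang, Q. Jin, and A. Mokhtari, ``Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence,'' in \emph{Proc. COLT}, 2023.
\bibitem{gao} W. Gao, Y.-C. Chu, Y. Ye, and M. Udell, ``Gradient methods with online scaling,'' arXiv:2411.01803, 2024.
\bibitem{sosgm} W. Zhang, W. Gao, Y. Ye, and M. Udell, ``Stochastic gradient methods with online scaling,'' arXiv:2609.11751, 2026.
\bibitem{hu} H. Hu and D. Simchi-Levi, ``Optimizing the preconditioner: A black-box online-to-nonconvex conversion with static regret minimization oracles,'' arXiv:2607.17607, 2026.
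\bibitem{duchi} J. Duchi, E. Hazan, and Y. Singer, ``Adaptive subgradient methods for online learning and stochastic optimization,'' \emph{J. Mach. Learn. Res.}, vol. 12, 2011.
\bibitem{mk} Z. Mhammedi and W. M. Koolen, ``Lipschitz and comparator-norm adaptivity in online learning,'' in \emph{Proc. COLT}, 2020.
\bibitem{cut} A. Cutkosky, ``Adaptive online learning with varying norms,'' arXiv:2002.03963, 2020.
\bibitem{lu} Z. Lu, W. Xia, S. Arora, and E. Hazan, ``Adaptive gradient methods with local guarantees,'' arXiv:2203.01400, 2022.
\bibitem{kesten} H. Kesten, ``Accelerated stochastic approximation,'' \emph{Ann. Math. Statist.}, vol. 29, 1958.
\bibitem{hansen} N. Hansen and A. Ostermeier, ``Completely derandomized self-adaptation in evolution strategies,'' \emph{Evol. Comput.}, vol. 9, 2001.
\bibitem{abbasi} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{Proc. NeurIPS}, 2011.
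\bibitem{liu} W. Liu, Y. Chitour, and E. Sontag, ``On finite-gain stabilizability of linear systems subject to input saturation,'' \emph{SIAM J. Control Optim.}, vol. 34, 1996.
\bibitem{guille} C. Guille-Escuret, A. Ibrahim, B. Goujaud, and I. Mitliagkas, ``Gradient descent is optimal under lower restricted secant inequality and upper error bound,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{nesterov} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{ny} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}
\end{document}
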